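\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\into}{\int_{\Omega}}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\vfi}{\varphi}
\newcommand{\mbar}{\overline{m}}
\newcommand{\mt}{\widetilde m}
\newcommand{\ut}{\widetilde u}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\dive}{div}

\title{A short proof of the bang-bang property for maximizers\\ of the total population in the stationary Gompertz model}
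\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the steady state of a diffusing tumor population with Gompertz growth in a bounded $C^2$ domain, with Neumann conditions and a growth rate bounded between two positive constants. The treatment is a removal rate with prescribed integral and pointwise bounds. Bulai, Gladiali and Pellacci proved that every treatment maximizing the total population is bang-bang and acts on a sublevel set of the switching function. We derive their full statement from one exact identity, which shows that the total population is a strictly convex function of the treatment for every diffusion coefficient. The proof never differentiates the state with respect to the control.

The identity also shows that the minimizer is unique. Together with an elementary expansion, it gives a short proof of the same authors' description of the maximizers on an interval, for constant growth rate, upper bound equal to one and large diffusion.
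\end{abstract}

\section{Introduction}

The spread of a tumor in a tissue is often modeled by a reaction--diffusion equation \cite{Murray}, and the Gompertz law is a classical choice for the proliferation term \cite{Laird}. If a treatment removes cells at rate $m(x)$, the equilibrium density solves
\begin{equation}\label{P}
\begin{cases}
-d\Delta u=s(x)u\ln\frac Ku-m(x)u & \text{in }\Omega,\\
u>0 & \text{in }\Omega,\\
\partial_\nu u=0 & \text{on }\partial\Omega.
\end{cases}
\end{equation}
Throughout the paper, $\Omega\subset\R^n$, $n\ge1$, is a bounded connected open set of class $C^2$, the diffusion coefficient $d$ and the carrying capacity $K$ are positive constants, and the growth rate $s$ is measurable with
\[
0<\underline s\le s(x)\le\overline s<\infty\qquad\text{a.e. in }\Omega.
\]
Both the local dose and the total dose are limited. Given $0\le\mbar\in L^\infty(\Omega)$ and $0<M<\into\mbar$, the admissible controls form the class
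\[
\Mcal:=\Big\{m\in L^\infty(\Omega):\ 0\le m\le\mbar\ \text{ a.e.},\ \into m=M\Big\}.
\]
The region $\Omega':=\{\mbar=0\}$, where no treatment is allowed, may have positive measure.

Each $m\in\Mcal$ has exactly one \emph{state}, that is, one weak solution $u\in H^1(\Omega)$ of \eqref{P} (Proposition \ref{pr:state} and Corollary \ref{cor:tangent}). Bulai, Gladiali and Pellacci \cite{BGP} studied the problems
\begin{equation}\label{opt}
\min_{m\in\Mcal}J_d(m),\qquad \max_{m\in\Mcal}J_d(m),\qquad\text{where }\ J_d(m):=\into u .
\end{equation}
Our main purpose is to give a simple proof of their bang-bang theorem, Theorem \ref{th:bang} below. The method also gives short proofs of the two other theorems stated in their introduction, so we include these as well. We begin with the minimum problem.

\begin{theorem}\label{th:min}
For every $d>0$, the functional $J_d$ is strictly convex on $\Mcal$ and has exactly one minimizer. If $s$ is constant and $\mbar\ge M/|\Omega|$, this minimizer is the constant $M/|\Omega|$.
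\end{theorem}

The second sentence is \cite[Theorem 1.1]{BGP}, whose logistic counterpart goes back to Lou \cite{Lou}. The first sentence appears to be new. In \cite[Lemma 7.1]{BGP} convexity is proved for the first-order term of $J_d$ as $d\to\infty$. For logistic growth, strict convexity was proved for large diffusion in \cite[Theorem 1]{MNP1}.

The maximizers are described through the \emph{switching function} of a state $u$. This is the unique weak solution $\vfi\in H^1(\Omega)$ (Lemma \ref{le:switch}) of
\begin{equation}\label{switch}
\begin{cases}
-d\Delta\vfi+2d\frac{\nabla u\cdot\nabla\vfi}{u}
=2d\frac{|\nabla u|^2}{u^2}\vfi+\vfi\left(2s\ln\frac Ku-2m-s\right)+u & \text{in }\Omega,\\
\partial_\nu\vfi=0 & \text{on }\partial\Omega.
\end{cases}
\end{equation}

\begin{theorem}[{\cite[Theorem 1.2]{BGP}}]\label{th:bang}
Let $d>0$, let $m^*$ maximize $J_d$ over $\Mcal$, and let $\vfi^*$ be the switching function of its state. Then $m^*=\mbar\chi_{\omega^*}$ a.e., for a measurable set $\omega^*\subset\Omega\setminus\Omega'$ with $\int_{\omega^*}\mbar=M$. Furthermore, with $c^*:=\sup_{\omega^*}\vfi^*$,
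\[
\omega^*=\{x\in\Omega\setminus\Omega':\vfi^*(x)<c^*\}
\qquad\text{or}\qquad
\omega^*=\{x\in\Omega\setminus\Omega':\vfi^*(x)\le c^*\}.
\]
\end{theorem}

For logistic growth the bang-bang property was established by Mazari, Nadin and Privat \cite{MNP2}, after partial results in \cite{NY,MNP1}; see also Ferreri, Mazari-Fouquer and Prunier \cite{FMP}. The proof in \cite{BGP}, the only earlier proof of Theorem \ref{th:bang} that we know, adapts \cite{MNP2,FMP}. It describes the admissible perturbations, differentiates the state twice with respect to $m$, and bounds $J_d''$ from below by a difference of squared negative Sobolev norms. Estimates from \cite{FMP} then make this difference positive for perturbations with small support, with a separate argument for $n=1$.

We replace these steps by one integration by parts. If $m,\mt\in\Mcal$ have states $u,\ut$, if $\vfi$ is the switching function of $u$, and if $w:=\ln(\ut/u)$, then
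\begin{equation}\label{identity}
\into(\ut-u)+\into\vfi\,(\mt-m)=d\into\vfi\,|\nabla w|^2+\into u\,(e^w-1-w).
\end{equation}
The right-hand side is positive whenever $\mt\ne m$. Hence moving treatment to points where $\vfi$ is smaller, \emph{or equal}, strictly increases the population. A maximizer admits no such move, and this gives both assertions of Theorem \ref{th:bang}.

The ingredients have classical sources. The logarithmic change of unknown is used in \cite{FMP}. It is also recorded in \cite[Remark 3.2]{BGP} and applied there to the minimum problem. The convexity it reveals is akin to that of a principal eigenvalue with respect to the potential; see \cite{Kingman,Cohen,Holland}. Testing the difference of two Hamilton--Jacobi equations with a solution of the adjoint equation is familiar from the uniqueness proof of Lasry and Lions for mean field games \cite{LL}. Our last step is the exchange argument behind the bathtub principle \cite[Theorem 1.14]{LiebLoss}, and strict convexity is used to handle level sets as in Burton \cite{Burton}. What we add is the observation that the Gompertz term is \emph{linear} in $\ln u$ after division by $u$, so that these ideas leave no remainder of the wrong sign.

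Finally, we recover the one-dimensional result.

\begin{theorem}[{\cite[Theorem 1.3]{BGP}}]\label{th:1d}
Let $\Omega=(0,1)$, let $s$ be constant and let $\mbar\equiv1$. There is $\hat d>0$ such that, for $d>\hat d$, every maximizer of $J_d$ over $\Mcal$ agrees a.e.\ with $m_1:=\chi_{(0,M)}$ or with $m_2:=\chi_{(1-M,1)}$.
\end{theorem}

(The second interval is misprinted as $(1-M,M)$ in the statement in \cite{BGP}.) As in \cite{BGP} and \cite[Theorem 3]{MNP1}, we expand in $1/d$ and solve a limit problem. Here the expansion comes from integrating the equations directly, and the limit problem is solved without rearrangement inequalities. We make no claim on the location of the optimal set for small $d$.

Section \ref{se:state} contains the basic facts on \eqref{P}. We prove \eqref{identity} in Section \ref{se:lin} and deduce Theorem \ref{th:bang} in Section \ref{se:bang}; the later sections are not needed for this. Theorem \ref{th:min} is proved in Section \ref{se:min}, and Theorem \ref{th:1d} in Sections \ref{se:asym} and \ref{se:1d}. No result of \cite{BGP,FMP,MNP1,MNP2} is used.

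\medskip
\noindent{\bf Notation.}
\begin{itemize}
\item $|E|$ is the Lebesgue measure of a set $E$, and $\chi_E$ is its characteristic function.
\item Controls that agree a.e.\ are identified. In Theorem \ref{th:bang} one may fix any pointwise representatives of $\mbar\ge0$ and of $\vfi^*$.
\item For a state $u$ with switching function $\vfi$, we write $v:=\ln(u/K)$ and $\psi:=\vfi/u^2$.
\end{itemize}

\section{The stationary problem}\label{se:state}

Besides basic Sobolev space theory and the Lax--Milgram lemma, we use one standard regularity result \cite[Theorem 2.4.2.7]{Grisvard}: if $2\le q<\infty$ and $r\in L^q(\Omega)$, the weak solution of $-\Delta z+z=r$ in $\Omega$, $\partial_\nu z=0$ on $\partial\Omega$, belongs to $W^{2,q}(\Omega)$.

\begin{proposition}\label{pr:state}
Every $m\in\Mcal$ has a state. Every state satisfies
\begin{equation}\label{bounds}
\eps\le u\le K,\qquad \eps:=Ke^{-\|\mbar\|_\infty/\underline s},
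\end{equation}
and belongs to $W^{2,q}(\Omega)$ for all $q<\infty$, hence to $C^1(\overline\Omega)$.
\end{proposition}

\begin{proof}
Let $f(x,t):=t\,(s(x)\ln(K/t)-m(x))$, and let $T$ be the projection of $\R$ onto $[\eps,K]$. We have $f>0$ for $0<t<\eps$ and $f<0$ for $t>K$. Testing \eqref{P} with $u-T(u)$ gives
\[
0\le d\int_{\{u\ne T(u)\}}|\nabla u|^2=\into f(x,u)\,(u-T(u)).
\]
The last integrand is negative wherever $u\ne T(u)$, so \eqref{bounds} holds. Thus $f(x,u)$ is bounded, and the regularity follows.

For existence, set $g(x,t):=f(x,T(t))+T(t)-t$. Since $g(x,t)+t$ is bounded, the functional $\into\big(\frac d2|\nabla u|^2-\int_0^u g(x,t)\,dt\big)$ is coercive and weakly lower semicontinuous on $H^1(\Omega)$. A minimizer solves $-d\Delta u=g(x,u)$ with Neumann conditions. As $g>0$ for $t<\eps$ and $g<0$ for $t>K$, the same test gives $u=T(u)$. Hence $u$ solves \eqref{P}.
\end{proof}

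Dividing \eqref{P} by $u$, we see that $v=\ln(u/K)$, which has the same regularity as $u$, satisfies
\begin{equation}\label{eq:v}
-d\Delta v-d|\nabla v|^2+sv=-m\quad\text{a.e. in }\Omega,\qquad \partial_\nu v=0\quad\text{on }\partial\Omega.
\end{equation}
In particular $\nabla v$ and $\Delta v$ are bounded.

\section{The linearized equation and its adjoint}\label{se:lin}

The linearization of \eqref{eq:v} is the operator $-d\Delta-2d\nabla v\cdot\nabla+s$. We first check that \eqref{switch} is the adjoint problem, with right-hand side $u$.

\begin{lemma}\label{le:switch}
Let $u$ be a state of $m\in\Mcal$. Then \eqref{switch} has a unique weak solution $\vfi\in H^1(\Omega)$, characterized by
\begin{equation}\label{adjoint}
d\into(\nabla\vfi-2\vfi\nabla v)\cdot\nabla\zeta+\into s\vfi\zeta=\into u\zeta\qquad\text{for all }\zeta\in H^1(\Omega).
\end{equation}
It is bounded and positive. More precisely,
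\begin{equation}\label{psibounds}
\essinf_\Omega\frac1{su}\le\frac{\vfi}{u^2}\le\esssup_\Omega\frac1{su}\qquad\text{a.e. in }\Omega.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:v}, the coefficient of $\vfi$ on the right of \eqref{switch} is
\[
2d|\nabla v|^2-2sv-2m-s=-2d\Delta v-s .
\]
So the equation reads $-d\Delta\vfi+2d\dive(\vfi\nabla v)+s\vfi=u$. Since $\partial_\nu v=0$, its weak form is \eqref{adjoint}. Multiplication by $u^2$ is an isomorphism of $H^1(\Omega)$, and with $\vfi=u^2\psi$ condition \eqref{adjoint} becomes
\begin{equation}\label{eq:psi}
d\into u^2\nabla\psi\cdot\nabla\zeta+\into su^2\Big(\psi-\frac1{su}\Big)\zeta=0\qquad\text{for all }\zeta\in H^1(\Omega).
\end{equation}
This problem is coercive, so it has a unique solution by the Lax--Milgram lemma. Let $a$ and $b$ be the lower and upper bounds in \eqref{psibounds}. For $\zeta=(\psi-b)^+$ both integrands in \eqref{eq:psi} are nonnegative, and the second is positive where $\psi>b$. Hence $\psi\le b$. In the same way, $\zeta=-(a-\psi)^+$ gives $\psi\ge a$.
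\end{proof}

\begin{proposition}\label{pr:identity}
Let $u,\ut$ be states of $m,\mt\in\Mcal$, let $\vfi$ be the switching function of $u$, and let $w=\ln(\ut/u)$. Then \eqref{identity} holds.
\end{proposition}

\begin{proof}
Subtract \eqref{eq:v} from the corresponding equation for $\ln(\ut/K)=v+w$:
\[
-d\Delta w-2d\nabla v\cdot\nabla w+sw=d|\nabla w|^2-(\mt-m),\qquad\partial_\nu w=0 .
\]
Multiply by $\vfi$ and integrate the first term by parts. The left-hand side becomes that of \eqref{adjoint} with $\zeta=w$. Therefore
\[
\into uw=d\into\vfi|\nabla w|^2-\into\vfi\,(\mt-m).
\]
Since $\ut-u=uw+u(e^w-1-w)$, this is \eqref{identity}.
\end{proof}

\begin{corollary}\label{cor:tangent}
Each $m\in\Mcal$ has only one state. If $\vfi$ is its switching function, then
\begin{equation}\label{tangent}
J_d(\mt)>J_d(m)-\into\vfi\,(\mt-m)\qquad\text{for every }\mt\in\Mcal,\ \mt\ne m .
\end{equation}
\end{corollary}

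\begin{proof}
Since $\vfi>0$ and $e^t>1+t$ for $t\neq0$, the right-hand side of \eqref{identity} is positive whenever $\ut\ne u$. Two different states of one control would thus satisfy both $\into\ut>\into u$ and $\into u>\into\ut$, which is impossible. If $\mt\ne m$, then $\ut\ne u$, because \eqref{eq:v} determines the control from the state. This gives \eqref{tangent}.
\end{proof}

\begin{remark}\label{rem:existence}
Both extrema in \eqref{opt} are attained. Any sequence in $\Mcal$ has a subsequence converging weakly-$*$ in $L^\infty(\Omega)$ to some $m\in\Mcal$. The states satisfy \eqref{bounds}, and testing each equation with its own solution bounds them in $H^1(\Omega)$. Along a further subsequence they converge weakly in $H^1(\Omega)$ and strongly in $L^2(\Omega)$. The limit satisfies \eqref{bounds} and solves \eqref{P} with control $m$, so the values of $J_d$ converge to $J_d(m)$.
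\end{remark}

\section{Bang-bang property of maximizers}\label{se:bang}

\begin{proof}[Proof of Theorem \ref{th:bang}]
For $t\in\R$ define
\[
A_t:=\{m^*>0\}\cap\{\vfi^*\ge t\},\qquad B_t:=\{m^*<\mbar\}\cap\{\vfi^*\le t\}.
\]

\noindent{\bf Step 1.} \emph{For every $t$, at least one of $A_t$ and $B_t$ is a null set.}

Suppose not. Then there are disjoint sets $A\subset A_t$ and $B\subset B_t$ of positive measure: split $A_t\cap B_t$ in two if it has positive measure, and remove it from both sets otherwise. Choose $\alpha,\beta\in(0,1]$ with $\alpha\int_Am^*=\beta\int_B(\mbar-m^*)$, and put
\[
\mt:=m^*-\alpha\,m^*\chi_A+\beta\,(\mbar-m^*)\chi_B .
\]
Then $\mt\in\Mcal$, $\mt\ne m^*$, and
\[
\into\vfi^*(\mt-m^*)=\into(\vfi^*-t)(\mt-m^*)\le0 .
\]
By \eqref{tangent}, $J_d(\mt)>J_d(m^*)$, a contradiction.

\smallskip
\noindent{\bf Step 2.} \emph{Choice of the level.}

Let $c$ be the essential supremum of $\vfi^*$ on $\{m^*>0\}$. It is a real number, since $M>0$ and $\vfi^*$ is bounded. By definition, $m^*=0$ a.e.\ on $\{\vfi^*>c\}$. For $t<c$ we have $|A_t|>0$, hence $|B_t|=0$. Letting $t\uparrow c$, we get $m^*=\mbar$ a.e.\ on $\{\vfi^*<c\}$.

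Now apply Step 1 with $t=c$. If $|A_c|=0$, then $m^*=0$ a.e.\ on $\{\vfi^*=c\}$, and we set $\omega^*:=\{\vfi^*<c\}\setminus\Omega'$. Otherwise $|B_c|=0$, so $m^*=\mbar$ a.e.\ on $\{\vfi^*=c\}$, and we set $\omega^*:=\{\vfi^*\le c\}\setminus\Omega'$.

In both cases $m^*=\mbar\chi_{\omega^*}$ a.e., and so $\int_{\omega^*}\mbar=M$. Since $\mbar>0$ on $\omega^*$, this set agrees with $\{m^*>0\}$ up to a null set. Thus
\[
c=\esssup_{\omega^*}\vfi^*\le\sup_{\omega^*}\vfi^*\le c,
\]
that is, $c=c^*$.
\end{proof}

\begin{remark}
The argument does not replace the methods of \cite{MNP2,FMP} for the logistic equation $-d\Delta u=u(m-u)$. There the computation of Proposition \ref{pr:identity}, with the corresponding switching function, gives
\[
\into(\ut-u)-\into\vfi\,(\mt-m)=d\into\vfi|\nabla w|^2+\into u\,(1-\vfi)(e^w-1-w).
\]
The adjoint equation forces $\into u(1-\vfi)=0$, so the last weight changes sign unless $\vfi\equiv1$.
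\end{remark}

\section{Convexity and uniqueness of the minimizer}\label{se:min}

\begin{proof}[Proof of Theorem \ref{th:min}]
Let $m=\theta m'+(1-\theta)m''$, with $m'\ne m''$ in $\Mcal$ and $0<\theta<1$. Write \eqref{tangent} for $\mt=m'$ and for $\mt=m''$, and add the two inequalities with weights $\theta$ and $1-\theta$. The terms containing $\vfi$ cancel, leaving
\[
\theta J_d(m')+(1-\theta)J_d(m'')>J_d(m).
\]
So $J_d$ is strictly convex, and the minimizer given by Remark \ref{rem:existence} is unique.

If $s$ is constant and $\mbar\ge M/|\Omega|$, then $m:=M/|\Omega|$ belongs to $\Mcal$ and has the constant state $Ke^{-m/s}$. By \eqref{psibounds}, $\vfi$ is constant too. The integral in \eqref{tangent} then vanishes for every $\mt\in\Mcal$, so $m$ is the minimizer.
\end{proof}

\section{Asymptotic study for large $d$}\label{se:asym}

From now on $\Omega=(0,1)$, $s$ is constant and $\mbar\equiv1$, so that $0<M<1$. We set
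\[
U:=Ke^{-M/s},\qquad F_m(x):=\int_0^x(m-M)\quad\text{for }m\in\Mcal .
\]
Note that $F_m(0)=F_m(1)=0$ and $-M\le F_m'\le1-M$. All the $O(\cdot)$ terms below are uniform in $x\in[0,1]$, $m\in\Mcal$ and $d\ge1$.

\begin{lemma}\label{le:expansion}
For $m\in\Mcal$, the switching function $\vfi$ belongs to $C^1([0,1])$, and
\begin{equation}\label{expansion}
J_d(m)=U+\frac U{sd}\int_0^1F_m^2+O(d^{-2}),\qquad d\,(\ln\vfi)'=2F_m+O(d^{-1}).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{P} and \eqref{bounds}, $u''=O(d^{-1})$. As $u'(0)=0$, it follows that $v'=u'/u=O(d^{-1})$. Put $y:=\ln(u/U)=v+M/s$ and integrate \eqref{eq:v}:
\begin{equation}\label{integrated}
d\,v'(x)=F_m(x)+s\int_0^xy-d\int_0^x(v')^2 .
\end{equation}
At $x=1$ this says that $s\int_0^1y=d\int_0^1(v')^2=O(d^{-1})$. Since also $y'=v'=O(d^{-1})$, we get $y=O(d^{-1})$. Now \eqref{integrated} gives $d\,v'=F_m+O(d^{-1})$. The first formula in \eqref{expansion} follows, because
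\[
J_d(m)=U\int_0^1e^y=U+U\int_0^1y+O(d^{-2})=U+\frac U{sd}\int_0^1(d\,v')^2+O(d^{-2}).
\]

Next, $u=U+O(d^{-1})$, so \eqref{psibounds} yields $\psi=1/(sU)+O(d^{-1})$, as well as $\psi\ge1/(sK)$. By \eqref{eq:psi}, the function $u^2\psi'$ is Lipschitz, vanishes at $0$, and satisfies
\[
d\,(u^2\psi')'=u\,(su\psi-1)=O(d^{-1}).
\]
Hence $\psi\in C^1([0,1])$ and $\psi'=O(d^{-2})$. Since $d\,(\ln\vfi)'=2d\,v'+d\,\psi'/\psi$, the second formula follows.
\end{proof}

\section{Proof of Theorem \ref{th:1d}}\label{se:1d}

We first solve the limit problem. Let $h:=M(1-M)$.

\begin{lemma}\label{le:tent}
Every $m\in\Mcal$ satisfies $\int_0^1F_m^2\le h^2/3$, with equality exactly for $m=m_1$ and $m=m_2$.
\end{lemma}

\begin{proof}
Write $F=F_m$ and $a:=\max|F|=|F(x_0)|$. We may assume $a>0$. Let $0<t\le a$. On each side of $x_0$ there is an open interval on which $F$ has the sign of $F(x_0)$ and $|F|<t$, with $|F|$ equal to $0$ at one endpoint and to $t$ at the other. We can choose them so that $F$ gains $t$ across one interval and loses $t$ across the other. The bounds on $F'$ then give
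\[
|\{|F|<t\}|\ge\frac t{1-M}+\frac tM=\frac th .
\]
In particular $a\le h$, and
\[
\int_0^1F^2=\int_0^a2t\,|\{|F|\ge t\}|\,dt\le\int_0^a2t\Big(1-\frac th\Big)dt\le\frac{h^2}3 .
\]
Equality requires $a=h$. If $F(x_0)=h$, then $h\le(1-M)x_0$ and $h\le M(1-x_0)$, so $x_0=M$. Thus $\int_0^Mm=M$, which means $m=m_1$. If $F(x_0)=-h$, we find in the same way $x_0=1-M$ and $\int_0^{1-M}m=0$, so $m=m_2$. Conversely, the graphs of $|F_{m_1}|$ and $|F_{m_2}|$ are triangles with base $[0,1]$ and height $h$, and both give equality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1d}]
Suppose that there are $d_k\to\infty$ and maximizers $m_k^*\notin\{m_1,m_2\}$ of $J_{d_k}$, with switching functions $\vfi_k$. Along a subsequence, $m_k^*$ converges weakly-$*$ to some $m_\infty\in\Mcal$. The functions $F_{m_k^*}$ are $1$-Lipschitz and converge pointwise, hence uniformly, to $F_{m_\infty}$.

From $J_{d_k}(m_k^*)\ge J_{d_k}(m_1)$ and \eqref{expansion} we obtain $\int_0^1F_{m_\infty}^2\ge h^2/3$. By Lemma \ref{le:tent}, $m_\infty$ is $m_1$ or $m_2$. The problem is invariant under $x\mapsto1-x$, so we may assume $m_\infty=m_1$. Then \eqref{expansion} shows that, for large $k$,
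\[
\|d_k(\ln\vfi_k)'-2F_{m_1}\|_\infty<h .
\]
The function $F_{m_1}$ is nonnegative, affine on each side of $M$, and equal to $h$ at $M$. So the mean of $2F_{m_1}$ between $M$ and any $x\ne M$ is at least $h$, and therefore
\[
\frac{\ln\vfi_k(x)-\ln\vfi_k(M)}{x-M}>0\qquad\text{for all }x\in[0,1]\setminus\{M\}.
\]
Since $m_1-m_k^*\ge0$ on $(0,M)$ and $m_1-m_k^*\le0$ on $(M,1)$, it follows that
\[
\int_0^1\vfi_k\,(m_1-m_k^*)=\int_0^1\big(\vfi_k-\vfi_k(M)\big)(m_1-m_k^*)\le0 .
\]
By \eqref{tangent}, $J_{d_k}(m_1)>J_{d_k}(m_k^*)$, which contradicts the maximality of $m_k^*$.
\end{proof}

\end{document}
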